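# Projection Methods for Gauss–Newton Points of Normal Maps on Polyhedral and Cone Reducible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferris and Ralph gave a descent method for complementarity problems whose limit points are Gauss–Newton points of the normal map, assuming only that the function is $C^1$. Their method is tied to the nonnegative orthant. We obtain the same conclusion, together with nonstationary repulsion, for variational inequalities with a $C^1$ function over any $C^2$-cone reducible closed convex set. This class includes all polyhedra and the second-order and semidefinite cones. The set is accessed only through Euclidean projections. For polyhedra, two search paths and four projections per trial step suffice. For cone reducible sets in $\mathbb R^n$ a trial uses $2n+6$ projections, and the number of trials is bounded near each nonstationary point. We also give lower bounds for methods that see the set only through projections. To improve on a nonstationary point, a deterministic method may need $n-3$ projections on a cone reducible set, and even a randomized method may need exponentially many on a general convex set.

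## 1 Introduction

Given a nonempty closed convex set $\Omega\subset\mathbb R^n$ and a $C^1$ function $f:\Omega\to\mathbb R^n$, the variational inequality asks for $z\in\Omega$ such that

$$0\in f(z)+N_\Omega(z). \tag{VI}$$

Let $\pi$ be the Euclidean projection onto $\Omega$. The solutions of (VI) are the projections of the zeros of Robinson's normal map [17],

$$0=f_\Omega(x)\stackrel{\rm def}{=}f(\pi(x))+x-\pi(x). \tag{NE}$$

When Newton's method for (NE) breaks down, it is natural to reduce the residual $\theta=\frac12\|f_\Omega\|^2$. The aim is then a *Gauss–Newton point*, at which $\theta$ has no direction of first-order descent. Since $\theta$ is nonsmooth, a descent method can accumulate at points that do not have this property.

Ferris and Ralph [8, Theorem 4.3] overcame this difficulty for $\Omega=\mathbb R^n_+$. Their algorithm searches one orthant and $n$ rays. It has *nonstationary repulsion* (NSR), so all its limit points are Gauss–Newton points, with no regularity assumption. The construction depends on the product structure of the orthant. For a general polyhedron a cell of the normal manifold may have exponentially many facets, and for a curved set there is no finite system of cells.

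In this paper we extend their theorem to all $C^2$-cone reducible sets, still assuming only that $f$ is $C^1$. Three ideas are involved.

(i) If $\Omega$ is polyhedral, it is enough to move either $\pi(x)$ or $x-\pi(x)$. This can be done along two paths that depend continuously on $x$. No cell has to be identified, and NSR follows from continuity (Theorem 4.1).

(ii) If $\Omega$ is curved but cone reducible, the descent direction involves a curvature term that the boundary of the critical cone can hide. We recover this term from $O(n)$ projections, in a way that is stable under perturbation of $x$. This gives our main result, Theorem 4.2.

(iii) The increase in cost is unavoidable if $\Omega$ is known only through projections. Deterministic methods need order $n$ projections on some cone reducible sets. Exponentially many are needed on some sets defined by two convex quadratic inequalities (Theorem 4.5).

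As in [8], the convergence results concern limit points, which exist if, for instance, the initial level set is bounded. We do not prove a global rate.

Section 2 characterizes Gauss–Newton points. Section 3 defines NSR and proves the descent estimate behind (ii). Section 4 presents the algorithms and their convergence, and ends with the examples behind (iii).

Minimizing $\theta$ amounts to minimizing a smooth function over the graph of $N_\Omega$, and several more recent methods apply to special sets. Olikier and Waldspurger [15] show that projected gradient descent on any closed set accumulates at Bouligand stationary points. Here this would require projecting onto the nonconvex graph, which is easy for the orthant because the graph splits by coordinates; see also [11, 20]. For polyhedral $\Omega$, introducing multipliers gives a program with complementarity constraints. Bouligand stationary points can then be reached under a linear independence assumption [9], or by solving linear programs with complementarity constraints [14].

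For curved sets, the closest work we know is that of Bao, Ding, Feng and Li [3]. They obtain directional stationary points of the least-squares KKT residual of a nonlinear semidefinite program, using eigenvalue decompositions and the stratification of symmetric matrices by inertia. Our main theorem covers that residual and uses no such description of the set. For a different class of objectives, Greenstein and Hallak [10] obtain directional stationarity almost surely by random exploration.

We write $\mathrm B$ for the closed unit ball and $K^\circ$ for the polar of a closed convex cone $K$. Recall that $p=\pi_K(p)+\pi_{K^\circ}(p)$ with orthogonal summands, that $\|\pi_K(p)\|=\max_{u\in K\cap \mathrm B}\langle p,u\rangle$, and that $N_K(u)=K^\circ\cap u^\perp$ for $u\in K$. Put

$$z(x)=\pi(x),\qquad v(x)=x-\pi(x).$$

Both maps are monotone, and $x\mapsto(z(x),v(x))$ is nonexpansive. For any $\lambda>0$, we have $v\in N_\Omega(z)$ if and only if $\pi(z+\lambda v)=z$. A function is $C^1$ on a convex set if it has a continuous derivative there whose integral along each segment gives the increment of the function.

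## 2 Gauss–Newton Points and Their Characterization

It costs nothing to treat the more general function

$$\theta(x)=\phi(z(x),v(x)),\qquad \phi \text{ of class } C^1 \text{ on } \Omega\times\mathbb R^n, \tag{1}$$

and we do so throughout. This function is locally Lipschitz. We denote by $a=a(x)$ and $b=b(x)$ the partial gradients $\nabla_z\phi$ and $\nabla_v\phi$ at $(z(x),v(x))$. They are continuous in $x$. For the residual of (NE),

$$\phi(z,v)=\tfrac12\|f(z)+v\|^2,\qquad b=f_\Omega(x),\qquad a=\nabla f(z)^Tb. \tag{2}$$

The form (1) also covers the KKT residual of $\min\{f_0(u):G(u)\in C\}$ with $C^2$ data. This is half the squared norm of $(\nabla f_0(u)+\nabla G(u)^Ty,\ \pi_C(G(u)+y)-G(u))$. It takes the form (1) in the variables $x=(u,G(u)+y)$, with $\Omega$ the product of the $u$-space and $C$.

**Definition 2.1** *A point $x$ is* stationary *if $\liminf_{t\downarrow0}[\theta(x+td)-\theta(x)]/t\ge0$ for every $d\in\mathbb R^n$.*

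Suppose that (2) holds and $\pi$ is directionally differentiable at $x$. Then $\theta'(x;d)=\langle f_\Omega(x),f_\Omega'(x;d)\rangle$. By positive homogeneity, $x$ is stationary exactly when $d=0$ minimizes $\|f_\Omega(x)+f'_\Omega(x;d)\|^2$. This is the definition of a Gauss–Newton point in [8].

### 2.1 A model of the projection

Let $K$ be a closed convex cone, $H$ a symmetric positive semidefinite matrix and $\lambda>0$. Let $J_\lambda(p)$ minimize $\|u-p\|^2+\lambda\langle u,Hu\rangle$ over $u\in K$. Equivalently,

$$u=J_\lambda(p)\iff u\in K\ \text{ and }\ p-u-\lambda Hu\in N_K(u). \tag{3}$$

Thus $J_\lambda$ is the resolvent of a maximal monotone operator. Both $J_\lambda$ and $I-J_\lambda$ are nonexpansive and positively homogeneous.

**Definition 2.2** *The set $\Omega$ has the* conic quadratic model *$(K,H)$ at $x$ if $\pi'(x;d)$ exists and equals $J_1(d)$ for every $d$.*

The name is borrowed from the corresponding condition on second subderivatives in [16].

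The set $\Omega$ is *$C^2$-cone reducible* if, for each $z\in\Omega$, it coincides near $z$ with $G^{-1}(C)$, where $C$ is a closed convex cone, $G$ is $C^2$, $G(z)=0$ and $\nabla G(z)$ is onto. Examples are polyhedra, the second-order and semidefinite cones, convex sets given by $C^2$ constraints with linearly independent active gradients, and products of these [5, 7]. The next result is known [4, 5]. We prove it to obtain the exact form that we use.

**Proposition 2.3** *A $C^2$-cone reducible set has a conic quadratic model at every $x\in\mathbb R^n$. If $\Omega$ is polyhedral, one can take $H=0$, and then*

$$\pi(x+d)=\pi(x)+\pi_K(d)\quad\text{for all small } d. \tag{4}$$

**Proof** Let $z=z(x)$, $v=v(x)$ and $A=\nabla G(z)$. For $y\in\Omega$ near $z$ we have $N_\Omega(y)=\nabla G(y)^TN_C(G(y))$ [18, Exercise 6.7]. In particular $v=A^T\eta$ with $\eta\in C^\circ$. Put

$$K=\{u:Au\in C,\ \langle\eta,Au\rangle=0\},\qquad H_0=\sum_i\eta_i\nabla^2G_i(z),\qquad H=\Pi H_0\Pi,$$

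where $\Pi$ is the orthogonal projector onto $K-K$.

For $u\in K$, the inverse function theorem gives $y_t=z+tu+o(t)$ with $G(y_t)=tAu$. Since $\eta\in N_C(tAu)$, the vector $\nabla G(y_t)^T\eta=v+tH_0u+o(t)$ lies in $N_\Omega(y_t)$. Monotonicity of $N_\Omega$, applied to two such curves, gives $\langle u-u',H_0(u-u')\rangle\ge0$ for $u,u'\in K$. So $H$ is positive semidefinite.

Now fix $d$ and let $z_t=z(x+td)$. Write $v(x+td)=\nabla G(z_t)^T\eta_t$, with $\eta_t\in C^\circ$ and $\langle\eta_t,G(z_t)\rangle=0$. Since $A$ is onto, $\eta_t-\eta=O(t)$. Let $(u,\eta')$ be any limit point of $(z_t-z,\eta_t-\eta)/t$ as $t\downarrow0$. Then $d-u=H_0u+A^T\eta'$, and $G(z_t)/t\to Au$ along the subsequence, which shows that $u\in K$.

For $u'\in K$ we have $\langle\eta_t-\eta,Au'\rangle\le0$, so $A^T\eta'\in K^\circ$. Also $\langle\eta_t-\eta,G(z_t)\rangle\ge0$, so $\langle A^T\eta',u\rangle\ge0$. Hence $A^T\eta'\in N_K(u)$. As $(H_0-H)u$ is orthogonal to $K$, (3) gives $u=J_1(d)$. All limit points agree, so $\pi'(x;d)=J_1(d)$.

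For a polyhedron take $G(y)=y-z$, so that $H=0$. The projection is then piecewise affine [17], which gives (4). □

### 2.2 Stationarity and regularity

Given a model $(K,H)$ and vectors $a,b$, define

$$g=a+Hb,\qquad \kappa=\|\pi_K(-g)\|,\qquad \nu=\|\pi_{K^\circ}(-b)\|,\qquad \chi(a,b)=\kappa+\nu. \tag{5}$$

The function $\chi$ is continuous and positively homogeneous. For polyhedra, the following characterization is in [8, Proposition 2.3 and the remark after it]. Conditions of this kind for the semidefinite cone are in [6].

**Proposition 2.4** *If $\Omega$ has the model $(K,H)$ at $x$, then $x$ is stationary if and only if $\chi(a(x),b(x))=0$.*

**Proof** By (3), each $d$ can be written as $u+Hu+w$ with $u=\pi'(x;d)\in K$ and $w\in N_K(u)$. Then

$$\theta'(x;d)=\langle a,u\rangle+\langle b,Hu+w\rangle=\langle g,u\rangle+\langle b,w\rangle .$$

Every $u\in K$ occurs with $w=0$, and every $w\in K^\circ$ occurs with $u=0$. So $x$ is stationary exactly when $-g\in K^\circ$ and $-b\in K$. □

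**Corollary 2.5** *In the case (2), let $\Omega$ have the model $(K,H)$ at a Gauss–Newton point $x$. Suppose that for each nonzero $u\in K$ there is $u'\in K$ with $\langle u,(\nabla f(z(x))+H)u'\rangle>0$. Then $f_\Omega(x)=0$.*

**Proof** The vector $u=-f_\Omega(x)$ lies in $K$, and $\langle u,(\nabla f(z(x))+H)u'\rangle=-\langle g,u'\rangle\le0$ for all $u'\in K$. So $u=0$. □

## 3 Nonstationary Repulsion and a Uniform Descent Estimate

We use a uniform version of NSR. By continuity of $\theta$, it implies the property in [8, Definition 3.1].

**Definition 3.1** *An algorithm has* NSR *if for each nonstationary $\bar x$ there are a neighborhood $V$ of $\bar x$ and $c>0$ such that, from any $x\in V$, one finite iteration produces $x^+$ with $\theta(x^+)\le\theta(x)-c$.*

**Theorem 3.2** (cf. [8, Theorem 3.2]) *Let $\{\theta(x^k)\}$ be nonincreasing. Suppose that, for $k$ in an infinite set $\mathcal K$, $x^{k+1}$ is produced from $x^k$ by an algorithm with NSR. Then every limit point of $\{x^k\}_{k\in\mathcal K}$ is stationary.*

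**Proof** If $\bar x$ is such a limit point, then $\theta(x^k)\downarrow\theta(\bar x)$. Were $\bar x$ nonstationary, $\theta$ would drop by $c$ infinitely often. □

To establish NSR we must find descent from every $x$ near $\bar x$. The algorithm knows neither $\bar x$ nor the model there, and the model at $x$ may be quite different. We therefore work with finite differences. For $\lambda\in(0,1]$, $t>0$, $z=z(x)$ and $v=v(x)$, let

$$R(p)=\frac{\pi(z+\lambda v+tp)-z}{t},\qquad Y(p)=\frac{p-R(p)}{\lambda}. \tag{6}$$

The vector $\lambda(v+tY(p))$ is the residual of the projection in (6), so $v+tY(p)\in N_\Omega(z+tR(p))$. Consequently

$$\theta\big(x+tR(p)+tY(p)\big)=\phi\big(z+tR(p),\,v+tY(p)\big), \tag{7}$$

and this value is available without a further projection.

If $\Omega$ has the model $(K,H)$ at $\bar x$, put

$$\varepsilon(s)=\sup_{\|d\|\le s}\|\pi(\bar x+d)-\pi(\bar x)-J_1(d)\|.$$

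The difference quotients of $\pi$ are nonexpansive, so they converge uniformly on $\mathrm B$. Thus $\varepsilon(s)=o(s)$.

**Lemma 3.3** *Let $\Omega$ have the model $(K,H)$ at $\bar x$, and let $R$ be formed at any point $x$. Then*

$$\|R(p)-J_\lambda(p)\|\le\frac2t\Big(\varepsilon\big(2t\|p\|/\lambda\big)+\|x-\bar x\|\Big).$$

**Proof** Both $z(x)$ and $z(x)+\lambda v(x)=\lambda x+(1-\lambda)\pi(x)$ are nonexpansive in $x$. So it suffices to treat $x=\bar x$.

Let $u=J_\lambda(p)$ and $w=(p-u)/\lambda$. By (3), $J_1(u+w)=u$, and $\|u+w\|\le2\|p\|/\lambda$. Hence the point $x'=\bar x+t(u+w)$ satisfies

$$z(x')=z+tu+r,\qquad v(x')=v+tw-r,\qquad \|r\|\le\varepsilon(2t\|p\|/\lambda).$$

The point $z(x')+\lambda v(x')=z+\lambda v+tp+(1-\lambda)r$ projects to $z(x')$. Therefore $\|\pi(z+\lambda v+tp)-z-tu\|\le2\|r\|$. □

The map $Y$ thus approximates the Yosida regularization $W=(I-J_\lambda)/\lambda$ of $H+N_K$. The next lemma compares $W$ with $H$.

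**Lemma 3.4** *Let $h\ge\max\{1,\|H\|\}$, $J=J_\lambda$ and $E(p)=W(p)-Hp$.*

1. *For all $p$, $\|J(p)-\pi_K(p)\|\le\lambda h\|p\|$ and $\langle p,J(p)\rangle\ge\|J(p)\|^2$. Also $J=0$ on $K^\circ$.*
2. *If $p\in K$ and $\|p\|\le2$, then $\|W(p)\|\le h\|p\|$ and $\|E(p)\|\le4h$. If in addition $u\in K\cap\mathrm B$ and $p-\beta u\in K$ for some $\beta\in(0,1]$, then*
$$|\langle E(p),u\rangle|\le3\lambda h^2/\beta.$$

**Proof** Let $q=J(p)$ and $q_0=\pi_K(p)$. By (3) and monotonicity of $N_K$ and of $H$,

$$\|q-q_0\|^2\le-\lambda\langle Hq,q-q_0\rangle\le-\lambda\langle Hq_0,q-q_0\rangle .$$

This gives the first inequality of part 1. The rest of part 1 is immediate from (3).

In part 2 we have $q_0=p$, and the norm bounds follow. Let $w=W(p)-Hq$, which lies in $K^\circ\cap q^\perp$ by (3). Then

$$0\ge\beta\langle w,u\rangle\ge\langle w,p\rangle=\lambda\langle w,W(p)\rangle=\lambda\big(\|W(p)\|^2-\langle Hq,W(p)\rangle\big)\ge-\tfrac\lambda4\|Hq\|^2\ge-\lambda h^2 .$$

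Finally, $E(p)=w-\lambda HW(p)$ and $\|\lambda HW(p)\|\le2\lambda h^2$. □

So $W(p)$ reveals $Hp$ only in those directions of $K$ that can be subtracted from $p$. The procedure below first builds a point $c$ from which, up to a controlled error, every direction of $K$ can be subtracted. It then estimates $Hb$ by a difference at $c$, and forms one candidate for each of the terms $\nu$ and $\kappa$ in (5). Its first step is a regularized form of the first phase of the barycentric spanner construction of Awerbuch and Kleinberg [1].

**Probe.** The data are vectors $a,b$, a number $\delta\in(0,1)$ and a map $R$. Let $\lambda=\delta^2$, $Y=(I-R)/\lambda$ and $S(r)=r/\max\{\delta,\|r\|\}$.

1. For $j=1,\dots,n$, choose a unit vector $d_j$ orthogonal to $y_1,\dots,y_{j-1}$, with its sign chosen so that $\|R(d_j)\|\ge\|R(-d_j)\|$. Set $u_j=S(R(d_j))$ and $y_j=u_j+\delta d_j$.
2. Set $c=\frac1n\sum_ju_j$, $\ q=R(-b)$ and $\hat g=a+Y(c)-Y(c+q)$.
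3. Set $p^1=\lambda S(-b-q)$ and $p^2=S(R(-\hat g))+\delta q$. Return $(R(p^i),Y(p^i))$ for $i=1,2$.

The probe evaluates $R$ at $2n+6$ points.

**Proposition 3.5** *Let $(K,H)$ be as in (3), with $h\ge\max\{1,\|H\|\}$. Let $\|a\|,\|b\|\le1$, $0<\delta\le1/(8nh)$ and $\lambda=\delta^2$. Suppose that*

$$\|R(p)-J_\lambda(p)\|\le\delta^4\quad\text{whenever }\|p\|\le5h.$$

*Then both pairs returned by the probe have norm at most $3h$. Moreover, with $\ell(p)=\langle a,R(p)\rangle+\langle b,Y(p)\rangle$,*

$$\min_{i=1,2}\ell(p^i)\le-\frac{\chi(a,b)}{8h}+5\cdot4^nh\delta .$$

**Proof** Write $J=J_\lambda$, and note that $\delta\le1/8$ and $\lambda h\le\delta/8$. The map $S(r)=\pi_{\mathrm B}(r/\delta)$ is Lipschitz with modulus $1/\delta$ and preserves cones. Since $s^2/\max\{\delta,s\}\ge s-\delta/4$ for $s\ge0$, Lemma 3.4 gives

$$\langle p,S(J(p))\rangle\ge\|J(p)\|-\delta/4. \tag{8}$$

Suppose that $\bar p\in K$, $\|\bar p\|\le2$ and $\|p-\bar p\|\le2\delta^3$. Since $J$ and $\lambda W$ are nonexpansive,

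$$\|R(p)-\bar p\|\le\delta^4+2\delta^3+2\lambda h\le\delta,\qquad \|Y(p)-W(\bar p)\|\le\delta^2+2\delta\le3\delta. \tag{9}$$

Define $\bar u_j=S(J(d_j))$, $\bar c=\frac1n\sum_j\bar u_j$ and $\bar q=J(-b)$, all of which lie in $K\cap\mathrm B$. Then

$$\|u_j-\bar u_j\|\le\delta^3,\quad \|c-\bar c\|\le\delta^3,\quad \|q-\bar q\|\le\delta^4,\quad \|b+\bar q\|\le\nu+\delta/8 .$$

*The vectors $\bar u_j$ nearly span $K$.* Let

$$s_j=\max_{u\in K\cap\mathrm B}|\langle d_j,u\rangle|=\max\{\|\pi_K(d_j)\|,\|\pi_K(-d_j)\|\}.$$

The choice of sign and Lemma 3.4 give $\|J(d_j)\|\ge s_j-\delta/8-2\delta^4$. By (8),

$$\langle d_j,y_j\rangle\ge s_j-\delta/8-2\delta^4-\delta/4-\delta^3+\delta\ge s_j+\delta/2 .$$

For $i<j$ we have $\langle d_j,y_i\rangle=0$. For $i>j$ we have $|\langle d_j,y_i\rangle|\le s_j+\delta^3+\delta\le3(s_j+\delta/2)$. The matrix $(\langle d_j,y_i\rangle)$ is triangular with positive diagonal, so the $y_i$ form a basis.

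Expand $u\in K\cap\mathrm B$ as $\sum_i\alpha_iy_i$ and take the inner product with $d_j$. This yields $|\alpha_j|\le1+3\sum_{i>j}|\alpha_i|$. By backward induction, $1+3\sum_i|\alpha_i|\le4^n$. Since $\|y_j-\bar u_j\|\le2\delta$, we conclude that

$$|\langle w,u\rangle|\le\frac{4^n}3\Big(\max_j|\langle w,\bar u_j\rangle|+2\delta\|w\|\Big)\qquad\forall w\in\mathbb R^n,\ u\in K\cap\mathrm B. \tag{10}$$

*The vector $\hat g$ approximates $g$ on $K$.* Let $\bar p$ be $\bar c$ or $\bar c+\bar q$. Then $\bar p-\bar u_j/n\in K$ for each $j$, so Lemma 3.4 gives $|\langle E(\bar p),\bar u_j\rangle|\le3n\lambda h^2\le h\delta$. By (10), $|\langle E(\bar p),u\rangle|\le3\cdot4^nh\delta$ for all $u\in K\cap\mathrm B$. By (9),

$$\hat g-g=-H(b+\bar q)+E(\bar c)-E(\bar c+\bar q)+r,\qquad\|r\|\le6\delta .$$

Hence

$$\Gamma\stackrel{\rm def}{=}\max_{u\in K\cap\mathrm B}|\langle\hat g-g,u\rangle|\le h\nu+8\cdot4^nh\delta. \tag{11}$$

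From (9) we also have $\|\hat g\|\le1+3h+6\delta\le5h$, so the hypothesis on $R$ applies at $-\hat g$.

*The candidate $p^2$.* Let $\bar u=S(J(-\hat g))\in K\cap\mathrm B$. By (8) and Lemma 3.4,

$$\langle-\hat g,\bar u\rangle\ge\|\pi_K(-\hat g)\|-5\lambda h^2-\delta/4\ge\kappa-\Gamma-h\delta .$$

Thus $\langle g,\bar u\rangle\le-\kappa+2\Gamma+h\delta$. Put $\bar p=\bar u+\delta\bar q\in K$. Then $\|p^2-\bar p\|\le2\delta^3$, and (9) gives

$$\ell(p^2)\le\langle g,\bar p\rangle+\langle b,E(\bar p)\rangle+4\delta .$$

Here $\langle g,\bar p\rangle\le\langle g,\bar u\rangle+2h\delta$. Since $\bar p-\delta\bar q\in K$, Lemma 3.4 gives

$$\langle b,E(\bar p)\rangle=\langle b+\bar q,E(\bar p)\rangle-\langle\bar q,E(\bar p)\rangle\le4h(\nu+\delta/8)+3h^2\delta .$$

Combining these bounds with (11),

$$\ell(p^2)\le-\kappa+6h\nu+19\cdot4^nh^2\delta. \tag{12}$$

Also $\|R(p^2)\|\le2$ and $\|Y(p^2)\|\le2h$ by (9).

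*The candidate $p^1$.* Let $e=S(-b-q)$ and $\bar e=S(\pi_{K^\circ}(-b))\in K^\circ\cap\mathrm B$. Then

$$\|e-\bar e\|\le\|q-\pi_K(-b)\|/\delta\le2h\delta,\qquad \langle -b,\bar e\rangle\ge\nu-\delta/4 .$$

Since $J(\lambda\bar e)=0$, we have $\|R(p^1)\|\le\delta^4+2\lambda h\delta\le3\lambda h\delta$. Therefore $\|Y(p^1)-\bar e\|\le5h\delta$, and

$$\ell(p^1)\le-\nu+6h\delta. \tag{13}$$

Also $\|R(p^1)\|\le1$ and $\|Y(p^1)\|\le2$.

Finally, average (13) and (12) with weights $\frac{6h+1}{6h+2}$ and $\frac1{6h+2}$. The result is at most $-(\kappa+\nu)/(8h)+5\cdot4^nh\delta$. □

## 4 Projection Algorithms for (VI)

Each algorithm is described by one iteration from the current point $x$. An iteration evaluates $\nabla\phi$ once. In the case (2) this is a single product of $\nabla f(z)^T$ with a vector.

### 4.1 A two-path algorithm for polyhedral sets

For $t\ge0$ define

$$s^1(x,t)=z(x-ta)-z(x),\qquad s^2(x,t)=v(x-tb)-v(x),$$
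$$\Delta(x,t)=\max\{-\langle a,s^1(x,t)\rangle,\ -\langle b,s^2(x,t)\rangle\}.$$

**Algorithm 1.** Fix $\mu,\sigma\in(0,1)$. For $t=1,\sigma,\sigma^2,\dots$ do the following.

> If $\Delta(x,t)=0$, STOP. Otherwise let $x^+$ be whichever of $x+s^1(x,t)$ and $x+s^2(x,t)$ has the smaller value of $\theta$. If $\theta(x^+)\le\theta(x)-\mu\Delta(x,t)$, accept $x^+$ as the next iterate.

Once $\pi(x)$ is known, each trial value of $t$ costs four projections and two evaluations of $\phi$.

**Theorem 4.1** *Let $\Omega$ be polyhedral and $\phi$ be $C^1$. Every iteration of Algorithm 1 is finite, the algorithm stops only at stationary points, and it has NSR. Hence every limit point of its iterates is stationary.*

**Proof** Since $z(\cdot)$ and $v(\cdot)$ are monotone, $\Delta(x,t)$ is nondecreasing in $t$, with $\Delta(x,0)=0$.

Let $(K,0)$ be the model at $x$. By (4), for small $t$,

$$s^1=t\pi_K(-a),\qquad s^2=t\pi_{K^\circ}(-b),\qquad\Delta(x,t)=t\max\{\kappa^2,\nu^2\}.$$

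By Proposition 2.4, the algorithm can therefore stop only at a stationary point, and its iteration at such a point is finite. Again by (4), for small $t$,

$$\theta(x+s^1)=\phi(z+s^1,v)=\theta(x)-t\kappa^2+o(t),\qquad \theta(x+s^2)=\phi(z,v+s^2)=\theta(x)-t\nu^2+o(t).$$

So if $\bar x$ is nonstationary, there is $\bar t=\sigma^j$ with $\Delta(\bar x,\bar t)>0$ and

$$\min_i\theta(\bar x+s^i(\bar x,\bar t))<\theta(\bar x)-\mu\Delta(\bar x,\bar t).$$

For fixed $\bar t$, all these quantities are continuous in the base point. The strict inequality therefore holds at every $x$ in a neighborhood $V$ of $\bar x$, on which we may also assume $\Delta(x,\bar t)\ge\frac12\Delta(\bar x,\bar t)$.

From $x\in V$ the algorithm does not stop, and it accepts some $t\ge\bar t$. The decrease is at least $\mu\Delta(x,t)\ge\frac\mu2\Delta(\bar x,\bar t)$. This is NSR, and Theorem 3.2 completes the proof. □

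**Remark.** Suppose that (4) holds at $\bar x$ for $\|d\|\le r$, and that $\nabla\phi$ is Lipschitz with modulus $L$ within distance $r$ of $(z(\bar x),v(\bar x))$. The proof then works for any $\bar t=\sigma^j$ with $\bar t\,\|\nabla\phi(z(\bar x),v(\bar x))\|\le r$ and $L\bar t<2(1-\mu)$. Neither $n$ nor the number of cells meeting at $\bar x$ enters this condition. On the orthant, two paths replace the $n+1$ subproblems of [8].

### 4.2 An algorithm for cone reducible sets

The probe has an accuracy $\delta$ and a step length $t$. Suitable values are not known in advance, so we search over both. The acceptance test uses a forcing term, as in direct search methods [12].

**Algorithm 2.** Let $\gamma=\|(a,b)\|$. If $\gamma=0$, STOP. Otherwise, for levels $m=2,3,\dots$ and for $i=1,\dots,m-1$, do the following trial.

> Let $\delta=2^{-i}$ and $t=2^{i-m}$. Run the probe with $a/\gamma$, $b/\gamma$, $\delta$ and the map $R$ of (6), where $\lambda=\delta^2$. Use (7) to evaluate $\theta$ at the two points $x+tR(p)+tY(p)$, $p\in\{p^1,p^2\}$, and let $x^+$ be the better one. If $\theta(x^+)\le\theta(x)-\gamma\delta t$, accept $x^+$ as the next iterate.

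Once $\pi(x)$ is known, each trial costs $2n+6$ projections and two evaluations of $\phi$.

**Theorem 4.2** *Let $\phi$ be $C^1$ and let $\Omega$ have a conic quadratic model at every point; for instance, let $\Omega$ be $C^2$-cone reducible.*

1. *Algorithm 2 has NSR, and the number of trials is bounded on a neighborhood of each nonstationary point.*
2. *If the algorithm stops at $x$, or its search at $x$ never ends, then $x$ is stationary.*
3. *If it generates an infinite sequence, every limit point is stationary.*

*In the case (2), with $f$ of class $C^1$, the points in parts 2 and 3 are Gauss–Newton points of $f_\Omega$.*

**Proof** If $\gamma=0$ then $\theta(x+td)=\theta(x)+o(t)$ for every $d$, so $x$ is stationary. Parts 2 and 3 thus follow from part 1 and Theorem 3.2.

Let $\bar x$ be nonstationary, with model $(K,H)$, and let $h=\max\{1,\|H\|\}$. Let $\bar\gamma>0$ be the value of $\gamma$ at $\bar x$, and put $\bar\chi=\chi(a(\bar x),b(\bar x))/\bar\gamma$. By Proposition 2.4 and (5), $0<\bar\chi\le3h$. Let $\omega(s)$ be the oscillation of $\nabla\phi$ over the points of $\Omega\times\mathbb R^n$ within distance $s$ of $(z(\bar x),v(\bar x))$.

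Choose first $\delta=2^{-i}$ and then $t=2^{-j}$, with $i,j\ge1$, so that

$$\delta\le\frac{\bar\chi}{100\cdot4^nh^2},\qquad 4\varepsilon(10ht/\delta^2)\le\delta^4t,\qquad 6h\,\omega(4ht)\le\bar\gamma\delta. \tag{14}$$

This is possible because $\varepsilon(s)=o(s)$ and $\omega(s)\to0$. The first inequality implies $\delta\le1/(8nh)$. Let $V$ be a neighborhood of $\bar x$ on which

$$\|x-\bar x\|\le\delta^4t/4,\qquad\gamma\ge\bar\gamma/2,\qquad\chi(a/\gamma,b/\gamma)\ge\bar\chi/2,$$

where $\chi$ always refers to the model at $\bar x$.

Take $x\in V$ and consider the trial $(\delta,t)$. By Lemma 3.3, $\|R(p)-J_\lambda(p)\|\le\delta^4$ for $\|p\|\le5h$. Proposition 3.5, applied to $a/\gamma$ and $b/\gamma$, provides $p\in\{p^1,p^2\}$ with $\|(R(p),Y(p))\|\le3h$ and

$$\langle a,R(p)\rangle+\langle b,Y(p)\rangle\le\gamma\Big(-\frac{\bar\chi}{16h}+5\cdot4^nh\delta\Big)\le-2\gamma\delta .$$

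The segment from $(z,v)$ to $(z+tR(p),v+tY(p))$ lies in $\Omega\times\mathbb R^n$, within distance $4ht$ of $(z(\bar x),v(\bar x))$. By (7) and (14),

$$\theta(x+tR(p)+tY(p))\le\theta(x)-2\gamma\delta t+3ht\,\omega(4ht)\le\theta(x)-\gamma\delta t .$$

So this trial is accepted if it is reached. The search at $x$ therefore ends at some level $m\le\bar m\stackrel{\rm def}{=}i+j$, after fewer than $\bar m^2/2$ trials. The decrease in $\theta$ is at least $\gamma2^{-m}\ge\bar\gamma2^{-\bar m-1}$. This proves part 1. □

**Remark.** To make every iteration finite, allow only the levels $m\le k$ at iteration $k$, and put $x^{k+1}=x^k$ if all trials fail. Part 3 remains true, since level $\bar m$ is available for all large $k$.

The proof also bounds the work in an iteration.

**Corollary 4.3** *In the notation of the preceding proof, suppose that $L\ge1$ and that $\varepsilon(s)\le Ls^2$ and $\omega(s)\le L\bar\gamma s$ for $s\le1/L$. Let $\Lambda=\log(2Lh(1+1/\bar\chi))$. Then on a neighborhood of the nonstationary point $\bar x$, an iteration of Algorithm 2 uses $O(n(n+\Lambda)^2)$ projections. The implied constant is absolute.*

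**Proof** Take the largest $\delta=2^{-i}$ allowed by (14), and the largest $t=2^{-j}\le\delta^8/(400Lh^2)$. The arguments of $\varepsilon$ and $\omega$ in (14) are then at most $1/L$, and the last two inequalities of (14) hold. Hence $\bar m=i+j=O(n+\Lambda)$. □

Such an $L$ exists when $\nabla\phi$ is locally Lipschitz and $\pi$ is strongly semismooth. The latter holds for polyhedra and for symmetric cones [7, 19]. The factor $4^n$ enters this count only through its logarithm. It does, however, make the guaranteed decrease $\bar\gamma2^{-\bar m-1}$ exponentially small in $n$.

### 4.3 A hybrid with Newton steps

The acceleration of [8, Section 4.3] carries over. In the case (2), let $\mathcal N(x)$ be any Newton-type step for (NE), possibly undefined at some points.

**Hybrid.** If $f_\Omega(x)=0$, STOP. If $\mathcal N(x)$ is defined and $\|f_\Omega(\mathcal N(x))\|\le\frac12\|f_\Omega(x)\|$, accept $\mathcal N(x)$. Otherwise perform an iteration of Algorithm 2, or of Algorithm 1 if $\Omega$ is polyhedral.

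**Corollary 4.4** *Under the hypotheses of Theorem 4.2, suppose that the Hybrid generates an infinite sequence. Then each limit point $\bar x$ is a Gauss–Newton point. Suppose also that $f_\Omega(\bar x)=0$ and that, for some $c$ and all $x$ near $\bar x$, $\mathcal N(x)$ is defined, $\|x-\bar x\|\le c\|f_\Omega(x)\|$ and $\|\mathcal N(x)-\bar x\|\le c\|x-\bar x\|^2$. Then the sequence converges Q-quadratically to $\bar x$.*

**Proof** If infinitely many Newton steps are accepted, the residual tends to zero and $\bar x$ minimizes $\theta$. Otherwise Theorem 3.2 applies.

Under the additional assumptions, local Lipschitz continuity of $f_\Omega$ gives $\|f_\Omega(\mathcal N(x))\|=O(\|x-\bar x\|)\,\|f_\Omega(x)\|$. So sufficiently near $\bar x$ each Newton step is accepted and moves closer to $\bar x$. □

### 4.4 Examples and lower bounds

Our examples explain why Algorithm 2 needs more projections than Algorithm 1, and why some hypothesis on $\Omega$ is needed.

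A *procedure with budget $m$* knows $f$ and a point $\bar x$. It learns about $\Omega$ only by evaluating $\pi$ at no more than $m$ adaptively chosen points, and then returns a point $x^+$. It *succeeds* if $\theta(x^+)<\theta(\bar x)$, where $\theta=\frac12\|f_\Omega\|^2$. An iteration with NSR must succeed in this sense whenever $\bar x$ is nonstationary.

Let $n\ge4$, and write points of $\mathbb R^n$ as $(\xi,\zeta,y)$ with $y\in\mathbb R^{n-2}$. Take

$$f(\xi,\zeta,y)=(1-\zeta,\,-1-\zeta,\,-y),\qquad\bar x=(-1,0,0).$$

For each unit vector $e\in\mathbb R^{n-2}$ define

$$\Omega_e=\{(\xi,\zeta,\tau e):\ \zeta\ge0,\ \tau\ge0,\ 2\xi\ge(\zeta+\tau)^2\},$$
$$\Omega'_e=\{(\xi,\zeta,y):\ 2\xi\ge\zeta^2+\|y\|^2,\ \ 2\xi\ge(\zeta/2+2\langle e,y\rangle)^2\}.$$

**Theorem 4.5** *The point $\bar x$ is nonstationary for each of these sets.*

1. *The sets $\Omega_e$ are $C^2$-cone reducible. Every deterministic procedure with budget $n-4$ fails on some $\Omega_e$. There is a deterministic procedure with budget $2n+7$ that succeeds on all of them.*
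2. *For every randomized procedure with budget $m$, there is an $\Omega'_e$ on which its probability of success is at most $2(m+1)\exp(-(n-2)/32)$.*

**Proof** In all cases $\pi(\bar x)=0$ and $\theta(\bar x)=\frac12$. For small $\tau\ge0$, consider the following pairs with $v\in N(z)$. For $\Omega_e$ take

$$z=(\tau^2/2,\,0,\,\tau e),\qquad v=(-1,\,\tau,\,\tau e),$$

which gives $\theta(z+v)=\frac12(1-\tau)^2$. For $\Omega_e'$ let $w=(\frac12,2e)\in\mathbb R^{n-1}$ and take

$$z=\big(\tfrac12(17\tau/4)^2,\ \tau w\big),\qquad v=\big(-1,\ (17\tau/4)\,w\big),$$

which gives $\theta(z+v)=\frac12-\frac{13}8\tau+O(\tau^2)$. In each case $z+v$ is a smooth curve starting at $\bar x$. Since $\theta$ is locally Lipschitz, $\bar x$ is nonstationary.

We use a resisting oracle argument [13] with the reference sets

$$\Omega_0=\{(\xi,\zeta,0):\zeta\ge0,\ 2\xi\ge\zeta^2\},\qquad\Omega_0'=\{(\xi,\zeta,y):2\xi\ge\zeta^2+\|y\|^2\}.$$

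For either set, the first two components of a normal vector at $(\xi,\zeta,y)$ have the form $(-\eta,\ \eta\zeta-\rho)$ with $\eta,\rho\ge0$. Writing $s=1-\eta$, we obtain

$$2\theta\ge(s-\zeta)^2+(1+s\zeta+\rho)^2\ge(s-\zeta)^2+1+2s\zeta\ge1 .$$

So $\theta\ge\frac12$ everywhere for both reference sets.

Run the procedure with answers from a reference set. Let $x^1,\dots,x^{m+1}$ be its queries followed by its output. If $\Omega$ has the same projection as the reference set at all these points, the procedure runs identically on $\Omega$, and it fails.

*Part 1.* The set $\Omega_e$ is given by linear equations and three smooth inequalities whose gradients are everywhere linearly independent. So it is cone reducible.

Use the reference set $\Omega_0$. If $m\le n-4$, some unit vector $e$ is orthogonal to the $y$-components of all the $x^i$. Replacing $(\xi,\zeta,\tau e)\in\Omega_e$ by $(\xi,\zeta,0)$ gives a point of $\Omega_0\subset\Omega_e$ that is at least as close to $x^i$. The two projections of $x^i$ therefore agree, and the procedure fails on $\Omega_e$.

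For the upper bound, note that the sets $\Omega_e$ differ by orthogonal maps of $y$ that fix $\bar x$ and commute with $f$. The quantities in (14) can thus be taken independent of $e$, and one pair $(\delta,t)$ works for every $e$. Computing $\pi(\bar x)$ and performing that trial takes $2n+7$ projections.

*Part 2.* Use the reference set $\Omega_0'$ and fix the random choices of the procedure. Let $(\xi,\zeta,y)$ be the projection of $x^i$ onto $\Omega_0'$. If $|\langle e,y\rangle|\le\|y\|/4$, this point belongs to $\Omega'_e\subset\Omega_0'$, so it is also the projection onto $\Omega_e'$.

Let $e$ be uniform on the unit sphere of $\mathbb R^{n-2}$. By the spherical cap estimate [2, Lemma 2.2], the event $|\langle e,y\rangle|>\|y\|/4$ has probability at most $2\exp(-(n-2)/32)$. Sum over $i$ and average over the random choices. The stated bound then holds on average over $e$, hence for some $e$. □

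For deterministic methods that use only projections, the linear cost of a trial in Algorithm 2 is therefore of the right order. No trial of subexponential cost can serve for all convex sets, even when tuned to the instance up to rotation. These bounds do not apply to methods that are given formulas for $\Omega$. We leave open the number of projections that randomized methods need on cone reducible sets.
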